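\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate Retractions on Convex Bodies:\\ Noise-Driven Motion and Its Critical Exponent in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation with an approximate retraction replaces the projection $P$ by one application of a map $f$ whose iterates converge to $P$. On smooth submanifolds this leaves the limiting ODE unchanged. We study what survives on convex bodies in $\R^n$, for step sizes $a_k=1/k$ and bounded noise. For each $n\ge3$ we construct a body, a map with $f\circ f=P$ and i.i.d.\ noise such that, from suitable initial conditions and with high probability, the iterates travel back and forth along the body forever, in the same way for every vector field of norm at most one. Their distance to the body is $O(a_k^\beta)$ for all $\beta<1-\frac1{n-1}$. Conversely, if this distance is $O(a_k^\beta)$ with $\beta>1-\frac1{2n}$, every limit trajectory satisfies a descent inequality. In dimension three, $\beta>\frac12$ already prevents the noise alone from producing a nonconstant limit trajectory, so $\frac12$ is the exact threshold for such motion.
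\end{abstract}

\section{Introduction}

Suppose that a vector field $H$ on $\R^n$ can be observed only with noise, and that an equilibrium is sought inside a closed set $\SA$. The projected form of the Robbins--Monro scheme \cite{RM} adds $a_k(H(x_k)+M_{k+1})$ to the current iterate and applies the nearest point projection $P$ onto $\SA$. Here $a_k$ is a step size and $\{M_k\}$ is a martingale difference sequence. For convex $\SA$, under standard conditions, the noise averages out and the iterates follow the projected ODE
\begin{equation}\label{pds}
\dot x\in H(x)-\NC(x),
\end{equation}
where $\NC(x)$ is the normal cone (see \cite{KY}, \cite{MMM}, \cite{BM}).

When $P$ is itself the limit of a routine, $P=\lim_j f^j$, it is tempting to run only one step of the routine per iteration. Building on Mathkar and Borkar \cite{MB}, Shah \cite[Section 3.1]{Shah} proposed
\begin{equation}\label{one}
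x_{k+1}=f(x_k)+a_k\big(H(x_k)+M_{k+1}\big).
\end{equation}
On a smooth submanifold he obtained the same limiting ODE as with exact projections, with no condition on the rate at which $f^j\to P$. He notes that the argument needs $P$ to be differentiable. For nonsmooth sets he turns to
\begin{equation}\label{two}
x_{k+1}=(1-\gamma_k)x_k+\gamma_kf(x_k)+a_k\big(H(x_k)+M_{k+1}\big).
\end{equation}
There he assumes that $a_k=o(\gamma_k)$, that $f$ is nonexpansive, and that the sums of $\gamma_k\|f(x_k)-x_k\|$ over windows of bounded ODE time tend to zero.

This work asks how far the smooth theory extends to convex bodies without such hypotheses. We take $a_k=1/k$ and bounded noise throughout. The answer depends on the dimension and on the rate at which the iterates become feasible:
\begin{equation}\tag{F$_\beta$}\label{F}
d(x_k,\SA)=O(a_k^\beta).
\end{equation}

Our first contribution is an example in which (\ref{one}) ignores the vector field (Theorem \ref{thm:ex}). It exists for every $n\ge3$. The routine is exact after two steps, $f\circ f=P$, and is H\"older with every exponent $\beta<1-\frac1{n-1}$. From suitable initial conditions and with high probability, \eqref{F} holds for these exponents, and yet $P(x_k)$ is the same sequence for all fields with $\|H\|\le1$. Applied to a certain linear objective, the scheme shuttles forever between the minimum and the maximum. It moves in the same way when $H\equiv0$.

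The second contribution is a pair of converses, valid for every convex body and for both (\ref{one}) and (\ref{two}). If \eqref{F} holds with $\beta>1-\frac1{2n}$, then limit trajectories satisfy $\|\dot x\|^2\le\ip{\dot x}{H(x)}$ (Theorem \ref{thm:gen}). If $n=3$ and $\beta>\frac12$, they satisfy $\|\dot x\|\le\|H(x)\|$ (Theorem \ref{thm:three}). Either inequality forbids motion when $H\equiv0$. So the critical exponent $\beta_n$ for motion driven by noise alone satisfies
\[
\beta_3=\frac12,\qquad \frac1{2n}\le1-\beta_n\le\frac1{n-1}\quad(n\ge3).
\]
The same bounds hold for the critical H\"older exponent of routines that are exact after two steps (Corollary \ref{cor}).

The earlier results known to us on inexact projections onto nonsmooth sets use either maps that do not increase the distance to feasible points, as in \cite{Shah} and \cite{WCLG}, or errors that are negligible against the step size, as in \cite{LPT} and \cite{SB}. In our converses the error $\|f(x_k)-P(x_k)\|$ may be polynomially larger than $a_k$. The recent work \cite{CHH} shows that limits of alternating projections are retractions, but concerns smooth manifolds. Noise can also cause drift along a smooth manifold of equilibria \cite{SSP}. That effect is of second order in the step size, whereas ours is of first order. Subgradient methods are known to misbehave on nonsmooth nonconvex objectives \cite{DD}, \cite{RZ}, \cite{Li}. In our example the problem is convex and the objective is linear.

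Several classical ideas enter the proofs. The example rectifies unbiased noise as a Brownian ratchet does \cite{Reimann}, and it visits vertices in a reflected Gray code order, as in the Klee--Minty cube \cite{KM}. Theorem \ref{thm:gen} uses a volume packing in the spirit of Macbeath regions \cite{ELR}. Theorem \ref{thm:three} uses loop erasure and the covering argument of Cartan's lemma \cite{Levin}.

Section 2 states the assumptions and builds the example. Section 3 proves the converses, and Section 4 lists what remains open.

We close with some notation and standard facts. A \emph{convex body} is a compact convex set with nonempty interior. The \emph{normals} at $p\in\SA$ are the elements of
\[
\NC(p)=\{y:\ip y{x-p}\le0\text{ for all }x\in\SA\},
\]
and $P^{-1}(p)=p+\NC(p)$. The maps $P$ and $\mathrm{id}-P$ are nonexpansive, the graph of $\NC$ is closed, and $\NC(p)$ contains no line. If a curve in $\SA$ is differentiable at an interior time, its velocity is orthogonal to all normals at that point. In particular, solutions of (\ref{pds}) satisfy $\|\dot x\|^2=\ip{\dot x}{H(x)}$ almost everywhere. The letters $c,C$ denote positive constants that may change from line to line.

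\section{Approximate Retractions on Convex Bodies}

The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\SA\subset\R^n$ is a convex body and $H:\R^n\to\R^n$ is continuous.
\item The iteration starts at an index $k_0\ge1$, with $a_k=1/k$ and $\gamma_k\in[0,1]$.
\item $\{M_k\}$ is a martingale difference sequence bounded by a constant.
\item $f:\R^n\to\R^n$ is continuous and $f^j\to P$ uniformly on compact sets.
\end{enumerate}
The last of these is condition (A5) of \cite{Shah}. It implies $P\circ f=P$, so $f$ can only move a point within its fibre $p+\NC(p)$.

\begin{defn}
Let $t_k=\sum_{k_0\le j<k}a_j$, and let $\bar p$ be the piecewise linear curve with $\bar p(t_k)=P(x_k)$. A \emph{limit trajectory} is a locally uniform limit on $[0,\infty)$ of $\bar p(s_j+\cdot)$ for some $s_j\to\infty$.
\end{defn}

If the iterates are bounded, then $\bar p$ is Lipschitz, so limit trajectories exist and are Lipschitz. If $d(x_k,\SA)\to0$, interpolating $x_k$ itself gives the same limits.

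\begin{thm}\label{thm:ex}
Let $n\ge3$ and $\beta_*=\frac{n-2}{n-1}$. There are a convex body $\SA\subset\R^n$, a unit vector $e$ with $\{\ip ex:x\in\SA\}=[0,1]$, a number $\sigma>0$ and a map $f$ with the following properties. The map $f$ is H\"older on bounded sets with every exponent $\beta\in(0,\beta_*)$, and $f^j=P$ for all $j\ge2$.

Let $M_k=\pm\sigma e$ with independent fair signs. For every large $k_0$ there are a nonempty open set $U$ and an event of probability at least $1-19\exp(-k_0/18)$ on which, for all $x_{k_0}\in U$ and all $H$ with $\|H\|\le1$, the iterates of (\ref{one}) satisfy:
\begin{enumerate}[label=(\roman*)]
\item $d(x_k,\SA)=O(a_k^{\beta_*}\log^2k)$;
\item the sequence $P(x_k)$ does not depend on $H$;
\item on every limit trajectory, $\ip e{x(t)}$ takes the values $0$ and $1$ alternately, at times $(n-1)\log3$ apart.
\end{enumerate}
\end{thm}

The mechanism is simple. The body has a long path of short edges. When the iterate lies above a vertex, $f$ moves it to the wall of the normal cone that faces the next edge. Noise of one sign carries it over that edge. Noise of the other sign pushes it back into the same cone and leaves its projection unchanged.

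For this to work at distance $d$ from $\SA$, each cone should have angular width about $a_k/d$. The unit sphere has room for about $(d/a_k)^{n-1}$ such cones, and one unit of ODE time uses about $1/a_k$ of them. This suggests $d\approx a_k^{\beta_*}$. The task is to find a path that uses all this room while advancing steadily in the direction $e$.

\subsection{Construction of the Constraint Set}

Put $m=n-1$. We define a path $q_1=0,q_2,\dots$ in $\R^m$ in stages $r=1,2,\dots$. In stage $r$ write $K=3^r$ and $\alpha_r=K^{-m}$. The stage has $K^m$ steps, each of the form $\alpha_r(\pm1,\dots,\pm1)$. Step $i$ leads from $q_i$ to $q_{i+1}$. It belongs to stage $r$ if $I_r\le i<I_{r+1}$, where $I_r=\sum_{s=0}^{r-1}3^{ms}$, and then
\begin{equation}\label{size}
3^{-m}\le i\alpha_r\le2.
\end{equation}

For $0\le j\le m$, divide the stage into \emph{$j$-blocks} of $K^j$ consecutive steps. The $(m-1)$-blocks are called \emph{legs}. For $j\geq1$, coordinate $j$ keeps its direction on each $j$-block, according to these rules.
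\begin{itemize}
\item Coordinate $m$ rises from $0$ to $1$ in odd stages and falls back to $0$ in even stages.
\item For $j<m$ the number of $j$-blocks is odd and at least $3$. Coordinate $j$ rises on the first and on the last. On the blocks in between its direction alternates, beginning and ending with a rise.
\end{itemize}
Thus during stage $r$ a coordinate $j<m$ stays in an interval of length $3\alpha_rK^j\le3/K$, and goes from its bottom to its top. The path is therefore bounded.

Let $Q_i$ be the box whose $j$th side is the interval swept by coordinate $j$ during the $(j-1)$-block containing step $i$. It contains $q_i$ and $q_{i+1}$, and its sides have length at most $1/K$. Write $d_\infty$ for distance in the maximum norm.

\begin{lem}\label{lem:sep}
For $l\notin\{i,i+1\}$ we have $\|q_l-q_i\|+\|q_l-q_{i+1}\|\le C\,d_\infty(q_l,Q_i)$.
\end{lem}

\begin{proof}
We treat $l>i+1$. The case $l<i$ is its mirror image, since the direction patterns are palindromes and earlier stages have longer steps and legs. Let step $i$ belong to stage $r$, and put $\Delta=d_\infty(q_l,Q_i)$.

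Suppose first that a complete leg separates the leg of step $i$ from $q_l$. If $q_l$ is reached during stage $r$, coordinate $m$ gives $\Delta\ge1/K$. Otherwise the last leg of stage $r$ or the first leg of stage $r+1$ is a separating leg. Such a leg raises coordinate $m-1$ by at least $1/(3K)$, from a value never exceeded before to a value never undercut afterwards. So $\Delta\ge1/(3K)$ in both cases, and the bound follows because the sides of $Q_i$ are at most $1/K$.

Now let $q_l$ lie on the leg of step $i$ or on the next leg. Parametrize the path so that each coordinate has unit speed. Let $T$ be the time of $q_l$, let $T_j$ be the time at which the $j$-block containing step $i$ ends, and put $h_j=(T-T_j)^+$. Some coordinate has the same direction on both legs: coordinate $m$ within a stage, and coordinate $m-1$ between stages. Hence $h_{m-1}\le\Delta$. For $1\le j<m$, coordinate $j$ is at the forward end of its side of $Q_i$ at time $T_{j-1}$, and moves away from that side until time $T_j$. Hence $h_{j-1}-2h_j\le\Delta$. Downward induction gives $h_0\le2^m\Delta$. Finally, $\|q_l-q_{i+1}\|_\infty\le h_0$ and $\|q_{i+1}-q_i\|_\infty=\alpha_r\le3^mh_0$.
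\end{proof}

We lift the path to the graph of a convex function with kinks along the walls of the boxes. Let $\Gamma_{r,j}$ be the set of values of coordinate $j$ at the endpoints of the $(j-1)$-blocks of stage $r$. It has at most $3^{r+1}+1$ elements. Put $\epsilon_r=r^{-2}3^{-r}$ and
\[
u(q)=\sum_{r\ge1}\epsilon_r\sum_{j=1}^m\ \sum_{w\in\Gamma_{r,j}}|q^{(j)}-w|,\qquad p_i=(q_i,u(q_i))\in\R^n.
\]
The weights are summable, so $u$ is Lipschitz. Let $e$ be the $m$th coordinate vector of $\R^n$. For step $i$ in stage $r$, the vector $E_i=p_{i+1}-p_i$ satisfies
\begin{equation}\label{edge}
|\ip e{E_i}|=\alpha_r,\qquad\|E_i\|\le C_0\alpha_r,
\end{equation}
with a constant $C_0$. Let $B_0$ be the closed ball of radius $\frac12$ centred at $\frac12e+(0,\dots,0,\Lambda)$, where $\Lambda$ is a large constant. Define $\SA$ as the closed convex hull of $X=B_0\cup\{p_1,p_2,\dots\}$. It is a convex body, and the range of $\ip e\cdot$ on it is $[0,1]$.

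\begin{lem}\label{lem:normal}
There are an index $i_*$ and bounded vectors $\nu_i$ such that, for every step $i\ge i_*$, in stage $r$ say, $\ip{\nu_i}{E_i}=0$ and
\[
\ip{\nu_i}{p-p_i}\le-c\,\epsilon_r\big(\|p-p_i\|+\|p-p_{i+1}\|\big)\qquad\text{for all }p\in X\setminus\{p_i,p_{i+1}\}.
\]
\end{lem}

\begin{proof}
Replace each term $|q^{(j)}-w|$ of $u$ by the affine function of $q^{(j)}$ that agrees with it at $q_i$ and $q_{i+1}$. The sum is an affine function $L_i$ that agrees with $u$ at these two points, and its gradient is bounded independently of $i$. With $\nu_i=(\nabla L_i,-1)$ we have $\ip{\nu_i}{p_l-p_i}=L_i(q_l)-u(q_l)$ for all $l$. In particular $\ip{\nu_i}{E_i}=0$.

Suppose that $w$ is not strictly between $q_i^{(j)}$ and $q_{i+1}^{(j)}$. Then the term equals its interpolant on the side of $w$ containing the step, and exceeds it by $2|q^{(j)}-w|$ on the other side. The endpoints of the $j$th side of $Q_i$ are such points, and they lie in $\Gamma_{r,j}$. So these terms contribute at least $2\epsilon_rd_\infty(q,Q_i)$ to $u(q)-L_i(q)$.

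For $j<m$ no $w$ is strictly in between, because the ranges of coordinate $j$ in different stages have disjoint interiors. In coordinate $m$ the step joins consecutive multiples of $\alpha_r=3^{-mr}$, so at most $\alpha_r3^s$ points of $\Gamma_{s,m}$ are strictly in between. Their total weight is at most $\alpha_r\sum_ss^{-2}\le2\alpha_r$, and each such term falls below its interpolant by at most $2\|q-q_i\|$. Therefore
\[
u(q_l)-L_i(q_l)\ge2\epsilon_rd_\infty(q_l,Q_i)-4\alpha_r\|q_l-q_i\|.
\]
Since $m\ge2$, we have $\alpha_r/\epsilon_r\to0$. Lemma \ref{lem:sep} and the Lipschitz property of $u$ now give the assertion for $p=p_l$. For $p\in B_0$ it holds because $\ip{\nu_i}{p-p_i}\le-1$ when $\Lambda$ is large, while $X$ is bounded.
\end{proof}

\subsection{Analysis of the Iteration}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
The points $p_i$ are distinct by Lemma \ref{lem:sep}, so the fibres $F_i=P^{-1}(p_i)$ are disjoint. For step $i\ge i_*$ in stage $r$, put
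\[
d_i=\frac A{i\epsilon_r},\qquad\chi_i(x)=\min\{1,\ i\,d(x,\R^n\setminus F_i)\},
\]
where the constant $A$ is fixed below. By (\ref{size}), $d_i=O(i^{-\beta_*}\log^2i)$. Define
\[
f(x)=P(x)+\sum_{i\ge i_*}\chi_i(x)\,d_i\nu_i.
\]
At most one term of the sum is nonzero at any point. For $0<\beta<\beta_*$,
\[
d_i|\chi_i(x)-\chi_i(x')|\le Ci^{-\beta}\min\{1,i\|x-x'\|\}\le C\|x-x'\|^\beta.
\]
So $f-P$ is $\beta$-H\"older.

By Lemma \ref{lem:normal}, the ray $p_i+[0,\infty)\nu_i$ lies in $F_i$ and is orthogonal to $E_i$. Since $F_i\subset\{x:\ip{x-p_i}{E_i}\le0\}$, the ray lies in the boundary of $F_i$. Hence all $\chi_l$ vanish on these rays and on $\SA$, and $f=P$ there. Now $f(x)$ is either $P(x)$ or a point of the ray issuing from $P(x)$. It follows that $f^j=P$ for $j\ge2$.

Let $U_i=\{\chi_i=1\}$ and $\sigma=6C_0+6C_0^2$.

\medskip\noindent\textit{Claim:} For $A$ large the following holds. Let $i_*\le i\le k\le3i$ and $x_k\in U_i$. Then $x_{k+1}\in U_{i+1}$ if $\ip{M_{k+1}}{E_i}>0$, and $x_{k+1}\in U_i$ otherwise.

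\medskip\noindent\textit{Proof:} Let $p'=p_{i+1}$ in the first case and $p'=p_i$ in the second. It suffices to show that every $x$ within $1/i$ of $x_{k+1}$ projects to $p'$. Such a point has the form
\[
x=p_i+d_i\nu_i+\zeta,\qquad\|\zeta-M_{k+1}/k\|\le2/i.
\]
By (\ref{edge}) and (\ref{size}), $\ip\zeta{E_i}$ has the sign of $\ip{M_{k+1}}{E_i}$, and
\[
|\ip\zeta{E_i}|\ge\Big(\frac\sigma3-2C_0\Big)\frac{\alpha_r}i=\frac{2C_0^2\alpha_r}i\ge\|E_i\|^2.
\]
As $\nu_i\perp E_i$, this gives $\ip{x-p'}{p-p'}\le0$ for $p\in\{p_i,p_{i+1}\}$. For any other $p\in X$, Lemma \ref{lem:normal} gives
\[
\ip{x-p'}{p-p'}\le\big(-c\epsilon_rd_i+\|\zeta\|+\|E_i\|\big)\|p-p'\|\le\frac{-cA+\sigma+2+2C_0}i\,\|p-p'\|.
\]
This is nonpositive for $A$ large, so $P(x)=p'$. The claim is proved.

\medskip
As $H(x_k)$ ranges over the unit ball, $x_{k+1}$ ranges over a ball. So the same computation shows that $U_i$ has nonempty interior. Let $k_0\ge2i_*$ and $i_{k_0}=\lceil k_0/2\rceil$, and let $U$ be the interior of $U_{i_{k_0}}$. Define
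\[
i_{k+1}=i_k+\mathbf 1\{\ip{M_{k+1}}{E_{i_k}}>0\}.
\]
This sequence depends only on the noise, and its increments are independent fair Bernoulli variables. We have $i_k\le k$, and $i_k/k\to\frac12$ almost surely. Hoeffding's inequality gives $\mathbb P(i_k<k/3)\le\exp(-k/18)$. Hence, with probability at least $1-19\exp(-k_0/18)$, we have $k\le3i_k$ for all $k\ge k_0$.

On this event the claim gives $x_k\in U_{i_k}$ for all $k$. Thus $P(x_k)=p_{i_k}$, which is (ii), and $d(x_{k+1},\SA)\le C(d_{i_k}+a_k)$, which gives (i). The index $i_k$ first reaches $I_r$ at a time $k_r\sim2I_r$. At these times $\ip e{P(x_k)}$ is alternately $0$ and $1$, and $t_{k_{r+1}}-t_{k_r}\to m\log3$. This gives (iii).
\end{proof}

\begin{rem}
With $H\equiv-e$, iteration (\ref{one}) is a stochastic gradient method for minimizing $\ip ex$ over $\SA$. If $f$ were applied twice per iteration, $P(x_k)$ would be the classical projected scheme. The proof also tolerates any additional noise $M'_{k+1}$ with $\|H(x_k)+M'_{k+1}\|\le1$, so the example does not depend on the noise being degenerate. It does not contradict \cite{Shah}: it shows that the smoothness assumed there for (\ref{one}) cannot be replaced by convexity.
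\end{rem}

\section{Limit Trajectories under a Feasibility Rate}

In this section $\{x_k\}$ is generated by (\ref{two}), which includes (\ref{one}) as the case $\gamma_k=1$. We first magnify the iteration near a point of a limit trajectory. After this, all arguments are deterministic.

\begin{lem}\label{lem:blow}
Let $0<\beta\le1$ and $\kappa>1-\beta$. Almost surely on the event \eqref{F}, the following holds. Let $x(\cdot)$ be a limit trajectory that is differentiable at $t>0$, and put
\[
\Xi=1+\sup_k\|H(x_k)+M_{k+1}\|,\qquad v=\dot x(t)/\Xi,\qquad b=H(x(t))/\Xi.
\]
Along some sequence $N\to\infty$ there are a dilate of $\SA$, points $p_0,\dots,p_N$ in it, and vectors $y_k,g_k,\zeta_k$ for $0\le k<N$, with these properties. Here $D=N^\kappa$, and normals refer to the dilate.
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item $p_{k+1}-p_k=\zeta_k-g_k$, with $\|p_{k+1}-p_k\|\le1$ and $\|g_k\|\le1$.
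\item $y_k\in\NC(p_k)$ and $y_k+g_k\in\NC(p_{k+1})$, and both have norm at most $D$.
\item $\|\sum_{k\in I}(\zeta_k-b)\|\le o(1)|I|+\log^2N$, uniformly over intervals $I$ of indices.
\item $p_N-p_0=Nv+o(N)$.
\item Unit normals $\nu,\nu'$ at any of the points $p_k$ satisfy $\ip\nu v=o(1)$ and $\|\nu+\nu'\|\ge c$, uniformly.
\end{enumerate}
\end{lem}

\begin{proof}
By Azuma's inequality and the Borel--Cantelli lemma, almost surely, for all large $l$,
\begin{equation}\label{azuma}
\Big\|\sum_{k\in I}M_{k+1}\Big\|\le C\sqrt{|I|\log l}\qquad\text{for all intervals }I\subset[l,2l].
\end{equation}
Fix a sample point where (\ref{azuma}) and \eqref{F} hold, and let $\bar p(s_j+\cdot)\to x(\cdot)$. Let $l=l(j)$ be the first index with $t_l\ge s_j+t$. Choose $h=h(j)\to0$ so slowly that $h\ge1/\log l$ and
\[
\sup_{[0,t+1]}\|\bar p(s_j+\cdot)-x(\cdot)\|=o(h).
\]
Put $N=\lfloor hl\rfloor$. Then $N=l^{1-o(1)}$ and $t_{l+N}-t_l\sim h$.

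Let $z_k=(1-\gamma_k)x_k+\gamma_kf(x_k)$. Fibres of $P$ are convex, so $P(z_k)=P(x_k)$. With $\lambda=l/\Xi$, take the dilate $\lambda\SA$ and set
\[
p_k=\lambda P(x_{l+k}),\qquad y_k=\lambda z_{l+k}-p_k,\qquad\zeta_k=\lambda(x_{l+k+1}-z_{l+k}).
\]
Define $g_k$ by the identity in (B1), so that $y_k+g_k=\lambda x_{l+k+1}-p_{k+1}$. The bounds in (B1) hold because $\|\zeta_k\|\le1$ and both $P$ and $\mathrm{id}-P$ are nonexpansive. By \eqref{F} the two normals have norm $O(l^{1-\beta})$, which gives (B2). Uniformly in $k$ we have $\zeta_k=b+M_{l+k+1}/\Xi+o(1)$, so (B3) follows from (\ref{azuma}) and the AM--GM inequality. Differentiability at $t$ gives (B4). Finally, the points $p_k/\lambda$ tend uniformly to $x(t)$, so every limit of their unit normals lies in $\NC(x(t))$. This cone is orthogonal to $v$ and contains no line, which gives (B5).
\end{proof}

Below we call the indices $0\le k<N$ \emph{steps}. We take $N$ large, and constants do not depend on $N$.

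\subsection{Bodies of Arbitrary Dimension}

\begin{thm}\label{thm:gen}
Assume (A1)--(A4) and let $\beta>1-\frac1{2n}$. Almost surely on the event \eqref{F}, every limit trajectory satisfies
\[
\|\dot x(t)\|^2\le\ip{\dot x(t)}{H(x(t))}\qquad\text{for almost every }t.
\]
In particular, if $H=-\nabla\Psi$, then $\frac d{dt}\Psi(x(t))\le-\|\dot x(t)\|^2$ almost everywhere.
\end{thm}

\begin{proof}
We may assume $\beta\le1$. Apply Lemma \ref{lem:blow} with $1-\beta<\kappa<\frac1{2n}$, and suppose that $\|v\|^2>\ip vb$. We show that the convex hull of the normals then has more volume than (B2) allows.

Put $2\eta=\|v-b/2\|-\|b\|/2>0$. Let $e$ be the unit vector along $v-b/2$, and let
\[
\lambda=\ip ev-\eta=\tfrac12\ip eb+\tfrac12\|b\|+\eta>0.
\]
The sequence $\ip e{p_k}-\lambda k$ has increments at most $1$, and by (B4) it gains $\eta N+o(N)$ in total. So the set $G$ of steps at which it exceeds all its earlier values has $|G|\ge\eta N/2$.

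For $j<k$ in $G$, the mean velocity $\bar v=(p_k-p_j)/(k-j)$ satisfies $\ip e{\bar v}>\lambda$. Hence $\|\bar v-b/2\|\ge\|b\|/2+\eta$, and so $\ip{\bar v-b}{\bar v}\ge\eta^2$. Put $\theta=\eta^2/2$ and $R=\log^3N$. If $k-j\ge R$, then by (B1) and (B3) the mean of $-g_l$ over $j\le l<k$ is within $\theta$ of $\bar v-b$. Therefore
\begin{equation}\label{wall}
j,k\in G,\ k-j\ge R\quad\Longrightarrow\quad|\ip{g_l}{p_k-p_j}|\ge\theta(k-j)\ \text{ for some }l\in[j,k).
\end{equation}

The \emph{rank} of an interval $I$ of steps is the largest $s\ge0$ for which there are $k_1,\dots,k_s\in I$ such that $g_{k_1},\dots,g_{k_s}$ span a parallelepiped of $s$-volume at least $(\theta/2)^s$. Call such steps \emph{witnesses}. Let $\KK(I)$ be the convex hull of the vectors $y_k$ and $y_k+g_k$ with $k\in I$. Let $B$ be the unit ball, and let $V(I)$ be the volume of $\KK(I)+B$.

\medskip\noindent\textit{Claim:} For $0\le s\le n$ and $0<\rho\le1$ there is $c(s,\rho)>0$ such that every nonempty interval $I$ of rank at most $s$ with $|G\cap I|\ge\rho|I|$ satisfies
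\[
V(I)\ge c(s,\rho)\frac{|I|}{RD^s}.
\]

\noindent\textit{Proof:} If $s=0$, then (\ref{wall}) gives $|G\cap I|\le R$. Thus $|I|\le R/\rho$, and the bound follows from $V(I)\ge\operatorname{vol}B$. By induction we may now assume that $I$ has rank exactly $s\ge1$.

Cut $I$ from the left into blocks, ending each block as soon as it has rank $s$. A remainder of smaller rank may be left over. Call a block or the remainder \emph{dense} if at least a fraction $\rho/2$ of it lies in $G$. The dense ones have total length at least $\rho|I|/2$. If the remainder is dense and has length at least $\rho|I|/4$, we apply the induction hypothesis to it and are done. So assume that the dense blocks have total length at least $\rho|I|/4$. Each dense block $I'$ satisfies
\begin{equation}\label{block}
V(I')\ge c\,\frac{|I'|}{RD^{s-1}}.
\end{equation}
This is trivial if $|I'|\le4/\rho$. Otherwise, deleting the last step leaves an interval of rank less than $s$ and density at least $\rho/4$, to which the induction hypothesis applies.

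Let $k_1,\dots,k_s$ be witnesses for some block, and let $Y$ be the span of $g_{k_1},\dots,g_{k_s}$. Since $I$ has rank $s$, every $g_l$ with $l\in I$ is within $\theta/2$ of $Y$. For $j,k\in G\cap I$ with $k-j\ge R$, (\ref{wall}) then shows that the component of $p_k-p_j$ in $Y$ has norm at least $\theta(k-j)/2$. The vectors $g_{k_i}$ have norm at most $1$ and span a volume bounded below. Hence, for a constant $c_1=c_1(n,\theta)\in(0,1]$,
\begin{equation}\label{witness}
\max_i|\ip{g_{k_i}}{p_k-p_j}|\ge c_1(k-j).
\end{equation}

Put $\delta=c_1/(20n)$. Select a longest dense block $I'$, discard the blocks at distance less than $D|I'|/\delta$ from it, and repeat. The selected blocks have total length at least $c|I|/D$. For each selected block $I'$, fix witnesses and let $\bar y(I')$ be the mean of the $2s$ vectors $y_{k_i}$, $y_{k_i}+g_{k_i}$. Set
\[
\KK'(I')=\tfrac12\big(\bar y(I')+\KK(I')\big)+\delta B.
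\]
This set lies in $\KK(I)+B$ and contains a translate of $\delta(\KK(I')+B)$. In view of (\ref{block}), the claim follows once these sets are shown to be disjoint.

Let $I_1$ and $I_2$ be selected, with $I_1$ the earlier. Take $j\in G\cap I_1$ and $k\in G\cap I_2$. Then $k-j\ge D\max(|I_1|,|I_2|)/\delta\ge R$. Let $\phi(y)=\ip y{p_k-p_j}/(k-j)$. The generators of $\KK(I_1)$ are normals of norm at most $D$ at points within $|I_1|$ of $p_j$. So $\phi\le\delta$ on $\KK(I_1)$, and likewise $\phi\ge-\delta$ on $\KK(I_2)$. By (\ref{witness}), two of the $2s$ vectors defining $\bar y(I_1)$ have values of $\phi$ that differ by at least $c_1$. Thus
\[
\phi(\bar y(I_1))\le\delta-\frac{c_1}{2n}=-9\delta.
\]
Consequently $\phi\le-3\delta$ on $\KK'(I_1)$, while $\phi\ge-2\delta$ on $\KK'(I_2)$. The claim is proved.

\medskip
Apply the claim to the interval of all steps, with $s=n$. Since $V(I)\le CD^n$ by (B2), we get $N\le CD^{2n}\log^3N$. This contradicts $2n\kappa<1$.
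\end{proof}

\subsection{Bodies in Dimension Three}

In $\R^3$ the exponent of Theorem \ref{thm:ex} is exact. The reason is that two long edges of a convex surface cannot pass close to each other, away from their ends, unless they are nearly parallel.

\begin{thm}\label{thm:three}
Assume (A1)--(A4), and let $n=3$ and $\beta>\frac12$. Almost surely on the event \eqref{F}, every limit trajectory satisfies $\|\dot x(t)\|\le\|H(x(t))\|$ for almost every $t$.
\end{thm}

\begin{proof}
We may assume $\beta\le1$. Apply Lemma \ref{lem:blow} with $1-\beta<\kappa<\frac12$, and write $\SA$ for the dilate. We must show $\|v\|\le\|b\|$, and may assume $v\ne0$. Put $\theta=1/\log^2N$. The plan is to measure each step along a unit vector that is almost orthogonal to $g_k$ and changes rarely.

\medskip\noindent\textit{Step 1: Creases.} If $y_k\ne0$, let $\nu_k=y_k/\|y_k\|$, and let $w_k$ be the component of $g_k$ orthogonal to $\nu_k$. Call $k$ a \emph{crease} if $y_k\ne0$ and $\|w_k\|\ge\theta$. Its \emph{direction} is $\tau_k=\nu_k\times w_k/\|w_k\|$, a unit vector orthogonal to $g_k$. If $k$ is not a crease, then $g_k$ is within $\theta$ of $\pm y$ for a normal $y$ at $p_k$ or $p_{k+1}$ with $\|y\|\le1$.

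For a crease $k$ and $x\in\SA$, (B1) and (B2) give
\[
\ip{y_k+g_k}{x-p_k}\le\ip{y_k+g_k}{p_{k+1}-p_k}\le\ip{g_k}{p_{k+1}-p_k}\le1.
\]
Since $y_k+g_k=h\nu_k+w_k$ with $h\le D$, we obtain
\begin{equation}\label{wedge}
\ip{D\nu_k}{x-p_k}\le0,\qquad\ip{D\nu_k+w_k}{x-p_k}\le1\qquad(x\in\SA).
\end{equation}

Partition the sphere of radius $D$ and the unit ball into cells of diameter at most $\theta^3$. The \emph{class} of a crease is the pair of cells containing $D\nu_k$ and $w_k$. The cells can be chosen so that the number $J$ of classes satisfies
\begin{equation}\label{J}
J\le CD^2\theta^{-15}=N^{2\kappa+o(1)}.
\end{equation}
Let $j,k$ be in the same class, and put $z=p_j-p_k$. Then $\|\tau_j-\tau_k\|\le C\theta^2$. Applying (\ref{wedge}) at both creases gives
\begin{equation}\label{flat}
|\ip{D\nu_k}z|\le\theta^3\|z\|,\qquad|\ip{w_k}z|\le1+2\theta^3\|z\|.
\end{equation}
Consequently
\begin{equation}\label{chord}
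\|z\times\tau_k\|\le\theta^{-1}+3\theta^2\|z\|.
\end{equation}

In each nonempty class, fix the direction $\tau$ of one member. The two \emph{ends} of the class are points $p_k$ of its creases that minimize and maximize $\ip\tau{p_k}$. For a crease $k$, let $\ell_k$ be the distance from $p_k$ to the nearer end of its class.

\medskip\noindent\textit{Claim:} Let $k$ be a crease with $\ell_k\ge\theta^{-3}$.
\begin{enumerate}[label=(\alph*)]
\item Every unit normal $\nu$ at a point $p\in\SA$ with $\|p-p_k\|\le\theta^3\ell_k$ satisfies $|\ip\nu{\tau_k}|\le C\theta^2$.
\item If $j$ is a crease with $\ell_j\ge\theta^{-3}$ and $\|p_j-p_k\|\le\theta^3\min(\ell_j,\ell_k)$, then $\|\tau_j\times\tau_k\|\le C\theta$.
\end{enumerate}

\noindent\textit{Proof:} Let $q_\pm$ be the ends of the class of $k$. By (\ref{chord}),
\[
\omega_\pm:=\frac{q_\pm-p}{\|q_\pm-p_k\|}=\pm\tau_k+O(\theta^2).
\]
Since $\ip\nu{\omega_\pm}\le0$, (a) follows.

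For (b), take $p=p_j$ and put $\xi=D\nu_j-D\nu_k$. By (\ref{flat}) and $\ip{\nu_k}{p_k-p_j}\ge0$, we have $\ip{D\nu_k}{\omega_\pm}\ge-\theta^3$. Together with (\ref{wedge}) at $j$, this gives $\ip\xi{\omega_\pm}\le\theta^3$ and $\ip{\xi+w_j}{\omega_\pm}\le2\theta^3$. Hence
\begin{equation}\label{cross}
|\ip\xi{\tau_k}|+|\ip{w_j}{\tau_k}|\le C\theta^2(1+\|\xi\|).
\end{equation}
If $\|\xi\|\le1$, then (a) and (\ref{cross}) show that $\tau_k$ has components $O(\theta)$ along $\nu_j$ and $w_j/\|w_j\|$, which is (b). If $\|\xi\|>1$, consider the orthonormal vectors $\xi/\|\xi\|$ and $(\nu_j+\nu_k)/\|\nu_j+\nu_k\|$. By (\ref{cross}), (a) and (B5), $\tau_k$ has components $O(\theta^2)$ along both. By symmetry so does $\tau_j$. As we are in $\R^3$, (b) follows. The claim is proved.

\medskip\noindent\textit{Step 2: Removing crowded places.} Call a closed ball of radius $\rho>0$ \emph{crowded} if it contains at least $\theta^5\rho$ ends, counted with multiplicity. For each $p_k$ that is the centre of a crowded ball, choose one such ball. By Vitali's lemma there is a disjoint subfamily whose triples cover all these centres. It has at most $2J$ members, of total radius at most $2J\theta^{-5}$.

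Follow the path until a step $k$ starts in one of the tripled balls. Let $k'$ be the last step starting in that ball. Replace steps $k,\dots,k'$ by $\lceil\|p_{k'+1}-p_k\|\rceil$ equal \emph{dummy} steps, and continue in the same way from step $k'+1$. Each ball is used at most once, so there are $O(J\theta^{-5})=o(N)$ dummy steps by (\ref{J}).

Renumber the resulting path. It has the same endpoints and at most $N$ steps, each of length at most $1$. The surviving steps form at most $2J+1$ intervals of the old path, and they keep their data, including class and $\ell_k$. None of them starts at the centre of a crowded ball. In particular $\ell_k>\theta^{-5}$ for every surviving crease. From now on, ``crease'' means surviving crease.

For a crease $k$, let $r$ be the power of $2$ with $r\le\theta^3\ell_k<2r$. Note that $1\le r\le N$. The \emph{window} of $k$ is the dyadic interval of $r$ indices that contains $k$. The \emph{label} of $k$ is the pair formed by its class and its window.

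Every crease with the same window as $k$ has an end of its class within $3\theta^{-3}r$ of $p_k$. The ball of this radius about $p_k$ is not crowded, so this window occurs in at most $3\theta^2r$ labels. There are at most $2N/r$ windows of length $r$. The number of labels is therefore at most
\begin{equation}\label{labels}
6\theta^2N(1+\log_2N)=o(\theta N).
\end{equation}

\medskip\noindent\textit{Step 3: Nested loop erasure.} We build a tree of intervals of steps, called \emph{pieces}. Each piece $A$ carries a unit vector $e_A$, and $\Delta_A$ denotes the displacement of the path over $A$. The root is the whole path, with vector $v/\|v\|$. A crease $k\in A$ is \emph{unaligned in $A$} if $\|\tau_k\times e_A\|>\sqrt\theta$.

To form the children of $A$, find its first unaligned crease $k$, and let $k'$ be the last crease of $A$ with the same label. The interval $A'=[k,k']$ becomes a child, and we say that it \emph{uses} this label. Its vector is $e_{A'}=\pm\tau_k$, with the sign chosen so that $\ip{e_{A'}}{\Delta_{A'}}\ge0$. Repeat on the part of $A$ after $k'$. Then treat each child in the same way.

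Let $A$ be a piece other than the root, and let $j$ be unaligned in $A$. Then the window of $j$ contains neither the first nor the last step of $A$. Indeed, suppose that it contains one of them, say $k$. The window of $k$ contains $A$, and hence $j$. So $j$ and $k$ lie in both windows. Part (b) of the claim gives $\|\tau_j\times\tau_k\|\le C\theta$, and hence $\|\tau_j\times e_A\|\le C\theta$, a contradiction. Thus
\begin{equation}\label{inside}
\text{the window of $j$ is a proper subset of $A$.}
\end{equation}
Windows therefore shrink along each branch, and the tree has at most $1+\log_2N$ generations below the root.

Each label is used at most once. Suppose that distinct pieces $A_1',A_2'$, with parents $A_1,A_2$, use the same label, with window $W$. The choice of $k'$ excludes $A_1=A_2$. By (\ref{inside}), each parent is the root or properly contains $W$. So the parents intersect, and one of them, say $A_2$, is a proper descendant of the other. Then $A_2\supsetneq W\supset A_1'$, although $A_2$ lies within a single child of $A_1$. This is impossible, since the children of $A_1$ are disjoint. By (\ref{labels}), there are $o(\theta N)$ pieces.

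\medskip\noindent\textit{Step 4: Summation.} Let $e_k$ be the vector of the deepest piece containing step $k$. For a child $A'$ of $A$, (\ref{chord}) gives
\[
\ip{e_A}{\Delta_{A'}}\le\|\Delta_{A'}\|\le\ip{e_{A'}}{\Delta_{A'}}+2\theta^{-1}+3\theta^2|A'|.
\]
By the bounds on the number of pieces and of generations, these errors add up to $o(N)$. Starting from (B4) and descending the tree, we get
\begin{equation}\label{sum}
N\|v\|\le\sum_k\ip{e_k}{p_{k+1}-p_k}+o(N).
\end{equation}

The dummy steps contribute $o(N)$. On the surviving steps, $\ip{e_k}{g_k}=o(1)$ uniformly. For a crease this holds because $g_k\perp\tau_k$ and $k$ is not unaligned in its deepest piece. For any other step it suffices that $e_k$ be almost orthogonal to the unit normals at $p_k$ and $p_{k+1}$. This is (B5) if the deepest piece is the root. Otherwise it is part (a) of the claim, applied to the first step of that piece.

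We may therefore replace the sum in (\ref{sum}) by $\sum\ip{e_k}{\zeta_k}$, taken over the surviving steps. These steps split into $o(\theta N)$ intervals of the old path, on each of which $e_k$ is constant. By (B3), the sum is at most
\[
N\|b\|+o(N)+o(\theta N)\log^2N=N\|b\|+o(N).
\]
Hence $\|v\|\le\|b\|$.
\end{proof}

The threshold can also be read from the regularity of $f$. Say that (\ref{one}) shows \emph{noise-driven motion} if $H\equiv0$ and, with positive probability, the iterates are bounded and have a nonconstant limit trajectory.

\begin{cor}\label{cor}
Let $n\ge3$ and $0<\beta\le1$. Consider (\ref{one}) under (A1)--(A4), with $f\circ f=P$ and $f$ $\beta$-H\"older on bounded sets. Noise-driven motion is possible if $\beta<1-\frac1{n-1}$, and impossible if $\beta>1-\frac1{2n}$. For $n=3$ it is possible if $\beta<\frac12$, and impossible if $\beta>\frac12$.
\end{cor}

\begin{proof}
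Theorem \ref{thm:ex} gives the examples. For the converse, $f(f(x_k))\in\SA$, so bounded iterates satisfy
\[
d(f(x_{k+1}),\SA)\le C\|x_{k+1}-f(x_k)\|^\beta\le Ca_k^\beta.
\]
Hence \eqref{F} holds, and Theorems \ref{thm:gen} and \ref{thm:three} apply.
\end{proof}

The inequalities in these two theorems cannot be strengthened to the projected ODE, even when $\beta=1$.

\medskip\noindent\textbf{Example} \textit{(A false equilibrium)}: Let $\SA=[-1,0]^2$. For $x=(s,t)$ put $\mu(x)=\min\{s^+,2t^+\}$ and $f(x)=P(x)+(0,\mu(x))$. This map is Lipschitz, and $f^j=P$ for $j\ge2$. Run (\ref{one}) with $H\equiv(1,-\frac12)$ and no noise. If $\mu(x_k)\ge a_k$, then
\[
x_{k+1}=\big(a_k,\ \mu(x_k)-a_k/2\big),\qquad\mu(x_{k+1})=a_k\ge a_{k+1}.
\]
So from any start with $\mu(x_{k_0})\ge a_{k_0}$ we have $\|x_k\|=O(a_k)$. But $H\notin\NC(0)=[0,\infty)^2$, and the origin is not an equilibrium of (\ref{pds}).

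\section{Conclusions}

On a convex body, convergence of the routine $f$ to the projection does not ensure that (\ref{one}) responds to $H$ at all, while a sufficient feasibility rate restores descent. Three questions are left open.

\begin{enumerate}[label=(\roman*)]
\item \textit{Higher dimensions}: For $n\ge4$ we have located $1-\beta_n$ only between $\frac1{2n}$ and $\frac1{n-1}$. The proof of Theorem \ref{thm:three} does not extend directly, since long edges can then pass close to each other without being parallel.

\item \textit{Dimension three}: The endpoint $\beta=\frac12$ is not covered. For $\frac12<\beta\le\frac56$ we have proved the speed bound of Theorem \ref{thm:three}, but not the stronger descent inequality of Theorem \ref{thm:gen}.

\item \textit{Two time scales}: Our converses apply to (\ref{two}), but the example uses $\gamma_k=1$ to reach the wall of a normal cone in one step. It would be useful to know whether the choice $\gamma_k\to0$ made in \cite{Shah} excludes noise-driven motion by itself, without a feasibility rate.
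\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BM} M. Borowski, B. Miasojedow, Convergence of projected stochastic approximation algorithm, arXiv:2501.08256 (2025).

\bibitem{CHH} S. Chen, Y. He, W. Huang, Retractions by alternating projections, arXiv:2605.17384 (2026).

\bibitem{DD} A. Daniilidis, D. Drusvyatskiy, Pathological subgradient dynamics, SIAM J. Optim. 30 (2020).

\bibitem{ELR} G. Ewald, D. G. Larman, C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970), 1--20.

\bibitem{KM} V. Klee, G. J. Minty, How good is the simplex algorithm?, in Inequalities III, Academic Press (1972), 159--175.

\bibitem{KY} H. J. Kushner, G. G. Yin, Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed., Springer (2003).

\bibitem{Levin} B. Ya. Levin, Lectures on Entire Functions, American Mathematical Society (1996).

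\bibitem{Li} J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298 (2026).

\bibitem{LPT} D. A. Lorenz, M. E. Pfetsch, A. M. Tillmann, An infeasible-point subgradient method using adaptive approximate projections, arXiv:1104.5351.

\bibitem{MMM} S. Majewski, B. Miasojedow, E. Moulines, Analysis of nonsmooth stochastic approximation: the differential inclusion approach, arXiv:1805.01916 (2018).

\bibitem{MB} A. S. Mathkar, V. S. Borkar, Nonlinear gossip, SIAM J. Control Optim. 54 (2016), 1535--1557.

\bibitem{Reimann} P. Reimann, Brownian motors: noisy transport far from equilibrium, Phys. Rep. 361 (2002), 57--265.

\bibitem{RZ} R. R\'ios-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, Math. Oper. Res. 47 (2022).

\bibitem{RM} H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951), 400--407.

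\bibitem{Shah} S. M. Shah, Stochastic approximation on Riemannian manifolds, arXiv:1711.10754 (2017).

\bibitem{SB} S. M. Shah, V. S. Borkar, Distributed stochastic approximation with local projections, SIAM J. Optim. 28 (2018), 3375--3401.

\bibitem{SSP} A. Shalova, A. Schlichting, M. Peletier, Singular-limit analysis of gradient descent with noise injection, arXiv:2404.12293 (2024).

\bibitem{WCLG} M. Wang, Y. Chen, J. Liu, Y. Gu, Random multi-constraint projection: stochastic gradient methods for convex optimization with many constraints, arXiv:1511.03760 (2015).

\end{thebibliography}

\end{document}
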